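\documentclass{amsart}
\usepackage{amsmath,amssymb,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\DD}{\mathbb{D}_{2}}
\newcommand{\ii}{\mathbf{i}}
\numberwithin{equation}{section}

\begin{document}

\title[Spectral variation under low-rank perturbations]{The spectral variation of a general matrix under low-rank perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $A\in\mathbb{C}^{n\times n}$ have a Jordan form $Q^{-1}AQ$ with $p$ blocks, the largest of order $m$. Let $\DD$ be the Euclidean matching distance between the spectra of $A$ and $A+E$, and put $E_Q=Q^{-1}EQ$. The bounds of Song and Xu for $\DD$ contain a power of $n-p$ in addition to the factor $\sqrt n$ needed for normal $A$. We ask whether this second loss occurs when $E$ has low rank. For rank one it does not: $\DD^2\le Cn\|E_Q\|_F^{2/m}$ if $\|E_Q\|_F\le1$, where $C$ is an absolute constant. For any rank and $m\ge2$, we prove the trace norm bound $\DD^2\le Cn(n-p)^{1-2/m}\|E_Q\|_{\tr}^{2/m}$ if $\|E_Q\|_{\tr}\le1$. Among matrices with $p$ blocks of order $m$, both bounds are optimal up to factors depending only on $m$. The second is attained in this sense with rank one if $m=2$, with rank two if $m=3,4$, and with rank at most $m$ if $m\ge5$. The examples for $m\ge3$ are built from elliptic functions.
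\end{abstract}

\maketitle

\section{Introduction}

We write $\|X\|_2$, $\|X\|_F$, and $\|X\|_{\tr}$ for the spectral, Frobenius, and trace norms of a matrix $X$, and $\ii=\sqrt{-1}$. The area of $\Omega\subset\mathbb{C}$ is $|\Omega|$, and all integrals are area integrals. The letter $C$ denotes a positive absolute constant, and $c_m,C_m$ denote positive constants depending only on $m$. Their values may change from line to line.

Given $A\in\mathbb{C}^{n\times n}$ and $\widetilde A=A+E$ with eigenvalues $\{\lambda_i\}_{i=1}^n$ and $\{\widetilde\lambda_i\}_{i=1}^n$, set
\[
\DD:=\min_{\kappa}\bigg(\sum_{i=1}^n\big|\widetilde\lambda_{\kappa(i)}-\lambda_i\big|^2\bigg)^{\frac12},
\]
where $\kappa$ runs over all permutations. The Hoffman--Wielandt theorem~\cite{HW} gives $\DD\le\|E\|_F$ when both matrices are normal. When only $A$ is normal, Sun~\cite{Sun} obtained
\begin{equation}\label{Sun}
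\DD^2\le n\|E\|_F^2,
\end{equation}
and the factor $n$ is needed even for $E$ of rank one. For general $A$, fix a Jordan decomposition
\begin{equation}\label{Jordan}
Q^{-1}AQ=J=\diag(J_1,\ldots,J_p),
\end{equation}
where $J_j$ has order $m_j$ and eigenvalue $\mu_j$. Put $m=\max_jm_j$ and $E_Q=Q^{-1}EQ$. For $\|E_Q\|_F\le1$, Song~\cite{Song} proved that
\begin{equation}\label{Song}
\DD^2\le n\big(\sqrt{n-p}+1\big)^2\|E_Q\|_F^{\frac2m};
\end{equation}
see also Li and Chen~\cite{LC}. Xu~\cite{Xu} sharpened this by means of the quantity $\delta(E_Q)=(\|E_Q\|_F^2-\frac1n|\tr E|^2)^{1/2}$. For $m\ge2$ and $\|E_Q\|_F\le1$, the best of his estimates~\cite[Theorem~3.4]{Xu} yields
\begin{equation}\label{Xu}
\DD^2\le Cn(n-p)^{1-\frac1m}\|E_Q\|_F^{\frac2m}.
\end{equation}

In the last remark of~\cite{Xu}, the rank of $E$ is brought in through the inequality $\|E_Q\|_F\le\sqrt{\rank E}\,\|E_Q\|_2$. This leaves the power of $n-p$ untouched. That power arises from treating the off-diagonal entries of $J$ as a perturbation, and this perturbation has rank $n-p$ whatever $E$ may be. We therefore ask: \emph{can a perturbation of low rank really exploit many Jordan blocks at once?}

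The answer separates rank one from rank two. If $\rank E=1$ and $\|E_Q\|_F\le1$, then
\begin{equation}\label{new1}
\DD^2\le Cn\|E_Q\|_F^{\frac2m}
\end{equation}
for every Jordan structure (Theorem~\ref{thm:one}). For any rank, if $m\ge2$ and $\|E_Q\|_{\tr}\le1$, then
\begin{equation}\label{new2}
\DD^2\le Cn(n-p)^{1-\frac2m}\|E_Q\|_{\tr}^{\frac2m}
\end{equation}
(Theorem~\ref{thm:trace}). For bounded rank this lowers the exponent in~\eqref{Xu}, and for $m=2$ it removes $n-p$ altogether. Among matrices with $p$ blocks of order $m$, both estimates are optimal up to factors depending on $m$. For $m=3,4$ the order in~\eqref{new2} is already reached with rank two, and for $m\ge5$ with rank at most $m$ (Theorem~\ref{thm:lower}). For $m\ge5$ and ranks from $2$ to $m-1$, we show that~\eqref{new1} fails but do not find the exact order.

Earlier work on low-rank perturbations of defective matrices concerns other quantities, such as the change of the Jordan structure~\cite{MD,RW} or the location of the eigenvalues of one large perturbed block~\cite{DH}. Our upper bounds start from the diagonal scaling used in~\cite{Song,Xu} and then replace~\eqref{Sun} by estimates for the perturbation determinant. Such determinants are a standard tool for non-selfadjoint eigenvalue problems~\cite{DHK}, and the level sets of sums of simple fractions are studied in~\cite{AE}. Our lower bounds use a doubly periodic matrix function that is singular at every point. It is reminiscent of the flat bands studied with theta functions in~\cite{BEWZ}.

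Section~\ref{sec:pre} contains the auxiliary results. The upper and lower bounds are proved and compared with~\eqref{Song} and~\eqref{Xu} in Section~\ref{sec:main}.

\section{Preliminaries}\label{sec:pre}

We begin with two consequences of classical harmonic analysis.

\begin{lemma}\label{lem:bmo}
Let $u=\log|\chi_1/\chi_2|$, where $\chi_1,\chi_2$ are polynomials of degree $n$. If $|u|\le2n$ almost everywhere outside a set $\Omega$ of finite area, then $\int_\Omega|u|\le Cn|\Omega|$.
\end{lemma}

\begin{proof}
The function $\log|z|$ has bounded mean oscillation~\cite[Ch.~IV, \S1]{Stein2}. Hence $\int_S|u-u_S|\le Cn|S|$ for every square $S$, where $u_S$ is the mean of $u$ over $S$. The maximal dyadic squares with $|S\cap\Omega|>|S|/8$ are disjoint, cover almost all of $\Omega$, and have total area at most $8|\Omega|$. By maximality, $|S\setminus\Omega|\ge|S|/2$. Averaging $|u_S|\le|u|+|u-u_S|$ over $S\setminus\Omega$ gives $|u_S|\le Cn$. Thus $\int_S|u|\le Cn|S|$, and we sum over $S$.
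\end{proof}

\begin{lemma}\label{lem:weak}
For finitely many matrices $K_j$ of the same size, points $\mu_j\in\mathbb{C}$, and $t>0$,
\[
\bigg|\bigg\{z:\Big\|\sum_j\frac{K_j}{(z-\mu_j)^2}\Big\|_F>t\bigg\}\bigg|\le\frac Ct\sum_j\|K_j\|_F.
\]
\end{lemma}

\begin{proof}
Principal value convolution with $z^{-2}$ is of weak type $(1,1)$ on functions with values in a Hilbert space, with an absolute constant~\cite[Ch.~II, \S5]{Stein1}. Apply this to $\sum_j(\pi\eta^2)^{-1}K_j\mathbf 1_{\{|z-\mu_j|<\eta\}}$. By the mean value property, its transform equals $\sum_jK_j(z-\mu_j)^{-2}$ outside the discs. Now let $\eta\to0$.
\end{proof}

Let $A$ be as in~\eqref{Jordan} and let $E\ne0$. Write $J=\Lambda+N$, where $\Lambda$ is the diagonal part, and let $P_j$ be the coordinate projection onto the $j$th block. Set
\[
r=\rank E,\quad \sigma=\|E_Q\|_2,\quad \tau=\|E_Q\|_{\tr},\quad \rho=4\max\{\sigma,\sigma^{\frac1m}\}.
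\]
Then
\begin{equation}\label{rho}
\sigma\rho^{-l}\le4^{-l}\qquad(1\le l\le m).
\end{equation}
With $h_{a,l}(z)=(z-a)^{-l}\mathbf 1_{\{|z-a|>\rho\}}$, the resolvent and its truncation are
\[
(zI-J)^{-1}=\sum_{j=1}^p\sum_{l=1}^{m_j}\frac{N^{l-1}P_j}{(z-\mu_j)^l},\qquad
D(z)=\sum_{j=1}^p\sum_{l=1}^{m_j}h_{\mu_j,l}(z)N^{l-1}P_j.
\]
By~\eqref{rho}, the blocks of $D$ satisfy
\begin{equation}\label{Dj}
\sigma\|D(z)P_j\|_2\le\tfrac13\rho|h_{\mu_j,1}(z)|\le\tfrac13.
\end{equation}
Define
\[
u(z)=\log\bigg|\frac{\det(zI-\widetilde A)}{\det(zI-A)}\bigg|,\qquad u_0(z)=\log\big|\det\big(I-E_QD(z)\big)\big|.
\]
It follows from~\eqref{Dj} that $|u_0|\le r$. Moreover, $u=u_0$ outside the set $\mathcal N=\bigcup_j\{|z-\mu_j|\le\rho\}$. Both upper bounds rest on the next estimate, in which $x_+=\max\{x,0\}$.

\begin{lemma}\label{lem:key}
With the above notation,
\[
\DD^2\le C\Big(n\rho^2+\int_{\mathcal N}(u_0-u)_+\Big).
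\]
\end{lemma}

\begin{proof}
(i) Let $\varepsilon=\min\{1,\sigma^{1/m}\}$ and $T=\diag(T_1,\ldots,T_p)$, where $T_j=\diag(1,\varepsilon,\ldots,\varepsilon^{m_j-1})$. Then $\widetilde A$ is similar to $\Lambda+G$ with $G=\varepsilon N+T^{-1}E_QT$, and
\[
\|G\|_2\le\varepsilon+\varepsilon^{1-m}\sigma\le\rho/2.
\]
Take a Schur form $V^*(\Lambda+G)V=\widetilde\Lambda+S$, with $\widetilde\Lambda$ diagonal and $S$ strictly upper triangular. The Hoffman--Wielandt theorem for $V^*\Lambda V$ and $\widetilde\Lambda$ gives $\DD\le\|G\|_F+\|S\|_F$. Since $G$ and $E_Q$ have the same diagonal, $\|S\|_F^2=\|G\|_F^2+\Delta$, where
\[
\Delta=\sum_i|\lambda_i|^2-\sum_i|\widetilde\lambda_i|^2+2\re\tr(\Lambda^*E_Q).
\]
Consequently,
\begin{equation}\label{Delta}
\DD^2\le4\|G\|_F^2+2\Delta\le n\rho^2+2\Delta.
\end{equation}

(ii) Write $\int^*$ for the limit of the integrals over $|z|<R$ as $R\to\infty$. For integrands that are $O(|z|^{-2})$, the discs may be centered at any fixed point. Taking means over circles, we find
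\begin{gather}
\int^*u=\frac\pi2\Big(\sum_i|\widetilde\lambda_i|^2-\sum_i|\lambda_i|^2\Big),\label{intu}\\
\int^*h_{a,1}=-\pi\overline a,\qquad\int^*h_{a,l}=0\quad(l\ge2).\label{inth}
\end{gather}
We also have
\begin{equation}\label{inthh}
\Big|\int^*h_{a,l}h_{b,l'}\Big|\le C\rho^{2-l-l'}.
\end{equation}
For $l+l'\ge3$ this is H\"older's inequality. For $l=l'=1$, put $d=\max\{\rho,|a-b|\}$. In $|z-a|>2d$ the integrand is holomorphic and vanishes at infinity, so its means over circles centered at $a$ are zero. In $|z-a|\le2d$ its modulus is at most $\frac2d(|z-a|^{-1}+|z-b|^{-1})$, whose integral there is at most $16\pi$.

(iii) Expand $u_0=-\re\sum_{k\ge1}\frac1k\tr(E_QD)^k$. By~\eqref{inth},
\[
\int^*\tr(E_QD)=-\pi\tr(\Lambda^*E_Q).
\]
In $\tr(E_QD)^2$, the coefficient of $h_{\mu_j,l}h_{\mu_{j'},l'}$ has modulus at most $\|P_{j'}E_QP_j\|_F\|P_jE_QP_{j'}\|_F$. Summed over $j$ and $j'$, these products give at most $\|E_Q\|_F^2\le n\sigma^2$. So~\eqref{inthh} and~\eqref{rho} yield
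\[
\Big|\int^*\tr(E_QD)^2\Big|\le Cn\rho^2\Big(\sum_{l=1}^m\sigma\rho^{-l}\Big)^2\le Cn\rho^2.
\]
For $k\ge3$, H\"older's inequality for Schatten norms and~\eqref{Dj} give
\[
\int|\tr(E_QD)^k|\le\sum_jm_j\int\big(\tfrac13\rho|h_{\mu_j,1}|\big)^k\le2\pi\,3^{-k}n\rho^2.
\]
Therefore $|\int^*u_0-\pi\re\tr(\Lambda^*E_Q)|\le Cn\rho^2$. Together with~\eqref{intu}, this shows that
\[
\frac\pi2\Delta\le\int_{\mathcal N}(u_0-u)+Cn\rho^2,
\]
and the lemma follows from~\eqref{Delta}.
\end{proof}

To use the rank, we take from the singular value decomposition a factorization $E_Q=UW^*$, where $U,W\in\mathbb{C}^{n\times r}$ satisfy $\|U\|_2^2=\|W\|_2^2=\sigma$ and $\|U\|_F^2=\|W\|_F^2=\tau$. Then $u=\log|\det(I_r-X)|$, where
\begin{equation}\label{X}
X(z)=W^*(zI-J)^{-1}U=\sum_{j=1}^p\sum_{l=1}^{m_j}\frac{M_{jl}}{(z-\mu_j)^l},\qquad M_{jl}=W^*N^{l-1}P_jU.
\end{equation}
Putting $\tau_j=\|P_jW\|_F\|P_jU\|_F$, we have
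\begin{equation}\label{tauj}
\|M_{jl}\|_{\tr}\le\tau_j,\qquad\sum_j\tau_j\le\tau.
\end{equation}

The last two lemmas serve the lower bounds. The first is a partial converse of~\eqref{X}.

\begin{lemma}\label{lem:real}
Let $1\le\ell\le m$, and let $F(z)=I_r-\sum_{i=1}^kK_i(z-a_i)^{-\ell}$ with $K_i\in\mathbb{C}^{r\times r}$. Let $A$ be a Jordan matrix with $p\ge rk$ blocks of order $m$, of which $r$ are assigned to each index $i$ and have eigenvalue $a_i$. Then there is an $E$ such that $\rank E\le r$, $\|E\|_{\tr}\le\sum_i\|K_i\|_{\tr}$, and
\[
\det(zI-A-E)=\det(zI-A)\det F(z).
\]
\end{lemma}

\begin{proof}
By the singular value decomposition, $K_i=\sum_jx_jy_j^T$, where $j$ runs over the blocks assigned to $i$ and $\sum_j\|x_j\|_2^2=\sum_j\|y_j\|_2^2=\|K_i\|_{\tr}$. Let $e_{j,l}$ be the $l$th coordinate vector of block $j$. Summing over all assigned blocks, put $U=\sum_je_{j,\ell}y_j^T$ and $W^*=\sum_jx_je_{j,1}^T$, and let $E=UW^*$. Then $\|E\|_{\tr}\le\|U\|_F\|W\|_F=\sum_i\|K_i\|_{\tr}$. The $(1,\ell)$ entry of $(zI-J_j)^{-1}$ is $(z-\mu_j)^{-\ell}$, so $I_r-W^*(zI-A)^{-1}U=F(z)$.
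\end{proof}

For a lattice $\Gamma\subset\mathbb{C}$ and $\ell\ge3$, let $\wp_\ell(z)=\sum_{\gamma\in\Gamma}(z-\gamma)^{-\ell}$. This is a multiple of the $(\ell-2)$th derivative of the Weierstrass function. Set
\[
r_3=r_4=2,\qquad r_\ell=\ell\quad(\ell\ge5).
\]

\begin{lemma}\label{lem:ell}
For each $\ell\ge3$ there are a lattice $\Gamma$ and finitely many points $a_i$ and matrices $K_i\in\mathbb{C}^{r_\ell\times r_\ell}$ such that
\[
F_\infty(z)=I_{r_\ell}-\sum_iK_i\,\wp_\ell(z-a_i)
\]
satisfies $\det F_\infty\equiv0$.
\end{lemma}

\begin{proof}
(i) Let $\ell\in\{3,4\}$. Let $s$ be the lemniscatic sine, an elliptic function with $(s')^2=1-s^4$, and let $\Gamma$ be its period lattice. Put $y=1/s$, so that $(y')^2=y^4-1$. Both functions have only simple poles, and
\[
s''=-2s^3,\quad y''=2y^3,\quad(s^2)''=2-6s^4,\quad(y^2)''=6y^4-2.
\]
Compare the coefficients of $(z-a)^{-2}$ in the first two identities at a pole $a$. We see that the Laurent series of $s$ and $y$ there have no constant term, so $s^2$ and $y^2$ have zero residues.

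Suppose that $\phi$ is the derivative of an elliptic function and that each of its principal parts is a multiple of some $(z-a)^{-\ell}$. Then $\phi$ differs from a linear combination of translates of $\wp_\ell$ by a constant. This constant is the derivative of an elliptic function, hence zero. The observation applies to $s^3$ and $y^3$ with $\ell=3$, and to $s^4-\frac13$ and $y^4-\frac13$ with $\ell=4$. Since $sy=1$, we may take, respectively,
\[
F_\infty=\begin{pmatrix}1&s^3\\y^3&1\end{pmatrix}\quad\text{and}\quad
F_\infty=\begin{pmatrix}1&\frac13\\\frac13&1\end{pmatrix}^{-1}\begin{pmatrix}1&s^4\\y^4&1\end{pmatrix}.
\]

(ii) Let $\ell\ge5$ and $\Gamma=\mathbb{Z}+\ii\mathbb{Z}$. Let $\Theta$ be the space of entire functions satisfying $g(z+1)=g(z)$ and $g(z+\ii)=e^{\pi\ell-2\pi\ii\ell z}g(z)$. Fourier expansion shows that $\Theta$ has the basis
\[
\theta_b(z)=\sum_{k\equiv b\ (\mathrm{mod}\ \ell)}e^{-\pi k^2/\ell+2\pi\ii kz},\qquad b\in\mathbb{Z}/\ell\mathbb{Z}.
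\]
The operators
\[
(S_1g)(z)=g(z+1/\ell),\qquad(S_2g)(z)=e^{2\pi\ii z-\pi/\ell}g(z+\ii/\ell)
\]
satisfy $S_1\theta_b=e^{2\pi\ii b/\ell}\theta_b$ and $S_2\theta_b=\theta_{b+1}$. Hence they have no common invariant subspace in $\Theta$ other than $\{0\}$ and $\Theta$. This is the classical irreducibility of the finite Heisenberg group on theta functions; see~\cite[Ch.~I, \S3]{Mum}.

If $g\in\Theta$ vanishes to order at least $\ell$ at $a$, then $\wp_\ell(z-a)g(z)$ is entire and lies in $\Theta$. Let $\Theta'$ be the span of all such products. The operators $S_1$ and $S_2$ map each product to another one, with $a$ replaced by $a-1/\ell$ and $a-\ii/\ell$. Also $\Theta'\ne\{0\}$. Indeed, $\vartheta(z)=\sum_ke^{-\pi k^2+2\pi\ii kz}$ vanishes at $(1+\ii)/2$, and $\vartheta^\ell\in\Theta$. Thus $\Theta'=\Theta$.

Choose a basis of $\Theta$ consisting of such products $\wp_\ell(z-a_i)g_i(z)$, $1\le i\le\ell$. Let $v=(\theta_0,\ldots,\theta_{\ell-1})^T$ and write $g_i=y_i^Tv$. Expanding the components of $v$ in the chosen basis gives vectors $x_i$ with
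\[
v(z)=\sum_i\wp_\ell(z-a_i)\,x_iy_i^Tv(z).
\]
For $K_i=x_iy_i^T$, this says that $F_\infty v\equiv0$.
\end{proof}

\section{Main results}\label{sec:main}

For perturbations of rank one, the number of Jordan blocks drops out.

\begin{theorem}\label{thm:one}
Let $A$ be as in~\eqref{Jordan}. If $\rank E=1$, then
\[
\DD\le C\sqrt n\,\max\big\{\|E_Q\|_F^{\frac1m},\|E_Q\|_F\big\}.
\]
\end{theorem}

\begin{proof}
Here $\sigma=\tau=\|E_Q\|_F$, and $X$ is scalar. Fix an eigenvalue $z_0$ of $A$, and let $\nu\ge1$ be the number of eigenvalues of $A$ in $|z-z_0|\le7\rho$, counted with multiplicity. We claim that
\begin{equation}\label{local}
\int_{|z-z_0|\le2\rho}(-u)_+\le C\nu\rho^2.
\end{equation}
Substitute $z=z_0+\rho w$ and $\mu_j=z_0+\rho w_j$. By~\eqref{rho}, \eqref{X}, and~\eqref{tauj}, we have $u=\log|f(w)|$, where
\[
f(w)=1-\sum_{j,l}\frac{a_{jl}}{(w-w_j)^l},\qquad\sum_{j,l}|a_{jl}|\le\frac13.
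\]
Let $\chi(w)=\prod_{|w_j|\le7}(w-w_j)^{m_j}$ and $g=f\chi$. The function $g$ is holomorphic for $|w|<7$. For $|w|\le6$, both $|\chi|$ and $|g|$ are at most $b:=\frac43\,13^\nu$.

By Chebyshev's theorem, a monic polynomial of degree $\nu$ has modulus at least $4^{-\nu}$ somewhere on $[1,2]$. Apply this to $\prod_{|w_j|\le7}(t-|w_j|)^{m_j}$. We obtain a $t\in[1,2]$ such that $|\chi|\ge4^{-\nu}$ on the circle $|w|=t$. The poles inside this circle contribute nothing to the mean of $f$ over it. That mean is therefore
\[
1-\sum_{|w_j|>t}\sum_la_{jl}(-w_j)^{-l},
\]
which has modulus at least $\frac23$. Hence $|g(w_*)|\ge\frac23\,4^{-\nu}$ at some point $w_*$ with $|w_*|\le2$.

On $|w|\le6$, the function $\log(b/|g|)$ is nonnegative and superharmonic, and it dominates $-\log|f|$. So
\[
\int_{|w|\le2}(-\log|f|)_+\le\int_{|w-w_*|\le4}\log\frac b{|g|}\le16\pi\log\frac{b}{|g(w_*)|}\le16\pi\log(2\cdot52^\nu),
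\]
which proves~\eqref{local}.

Now let $z_0$ run through a maximal $\rho$-separated set of eigenvalues of $A$. The discs of radius $2\rho$ about these points cover $\mathcal N$, and no point lies in more than $15^2$ of the concentric discs of radius $7\rho$. Summing~\eqref{local} and using $|u_0|\le1$, we get $\int_{\mathcal N}(u_0-u)_+\le Cn\rho^2$. Lemma~\ref{lem:key} completes the proof.
\end{proof}

The next estimate holds for every rank.

\begin{theorem}\label{thm:trace}
Let $A$ be as in~\eqref{Jordan} with $m\ge2$, and let $q$ be the number of its Jordan blocks of order at least two, so that $1\le q\le n-p$. Then, for every $E$,
\begin{equation}\label{trace}
\DD^2\le Cn\Big(q^{1-\frac2m}\|E_Q\|_{\tr}^{\frac2m}+\big(1+\|E_Q\|_2\big)\|E_Q\|_{\tr}\Big).
\end{equation}
In particular, \eqref{new2} holds if $\|E_Q\|_{\tr}\le1$.
\end{theorem}

\begin{proof}
We may assume that $E\ne0$. Write $X=Y+Z$ with $Y=W^*DU$. Then $\|Y\|_2\le\frac13$ and $u_0=\log|\det(I_r-Y)|$. By~\eqref{tauj},
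\[
\|Z(z)\|_{\tr}\le\omega(z):=\sum_j\tau_j\mathbf 1_{\{|z-\mu_j|\le\rho\}}\sum_{l=1}^{m_j}|z-\mu_j|^{-l}.
\]
Let $\Omega=\{z:\|Z(z)\|_2>\frac13\}\subset\mathcal N$. Outside $\Omega$ we have $\|X\|_2\le\frac23$, and hence $|u|\le n\log3$. Lemma~\ref{lem:bmo} and $|u_0|\le n$ give $\int_\Omega|u-u_0|\le Cn|\Omega|$.

Outside $\Omega$, the eigenvalues $\zeta_i$ of $(I_r-Y)^{-1}Z$ satisfy $|\zeta_i|\le\frac12$ and, by Weyl's inequality, $\sum_i|\zeta_i|\le\frac32\omega$. Thus
\[
|u-u_0|=\Big|\sum_i\log|1-\zeta_i|\Big|\le2\sum_i|\zeta_i|\le\min\{n,3\omega\}
\]
there. Lemma~\ref{lem:key} now yields
\begin{equation}\label{three}
\DD^2\le C\Big(n\rho^2+n|\Omega|+\int\min\{n,\omega\}\Big).
\end{equation}
We shall use the inequalities
\begin{equation}\label{rhosize}
\rho\le4(1+\sigma),\qquad\rho^2\le16\big(\tau^{\frac2m}+\sigma\tau\big).
\end{equation}

(i) Suppose that $m\ge3$. Since $\omega>\frac13$ on $\Omega$, each of the last two terms in~\eqref{three} is at most $3n\int\min\{1,\omega\}$. Put $q'=\max\{q,\tau\}$ and $\eta=2(\tau/q')^{1/m}$. Then $\tau\eta^{-l}\le2^{-l}q'$ for $l\le m$. The discs of radius $\eta$ about the points $\mu_j$ with $m_j\ge2$ have total area at most $\pi q'\eta^2$. Using $x^{-2}\le x^{-1}+x^{-3}$, we bound the integral of $\omega$ outside these discs by
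\[
4\pi\rho\tau+4\pi\tau\sum_{l=3}^m\eta^{2-l}\le4\pi\rho\tau+\pi q'\eta^2.
\]
Since $q'\eta^2\le4(q^{1-2/m}\tau^{2/m}+\tau)$, it follows that
\[
\int\min\{1,\omega\}\le C\big(q^{1-\frac2m}\tau^{\frac2m}+\tau+\rho\tau\big).
\]
With~\eqref{three} and~\eqref{rhosize}, this proves~\eqref{trace}.

(ii) Suppose that $m=2$. Let $X_l,Y_l,Z_l$ be the sums of the terms with index $l$ in $X,Y,Z$, so that $Z=Z_1+X_2-Y_2$. By~\eqref{rho}, $\|Y_2\|_2\le\frac1{16}$. Therefore
\[
\Omega\subset\big\{\|Z_1\|_{\tr}>\tfrac18\big\}\cup\big\{\|X_2\|_F>\tfrac18\big\}.
\]
The first set has area at most $8\int\|Z_1\|_{\tr}\le16\pi\rho\tau$. The second has area at most $C\tau$, by Lemma~\ref{lem:weak} and~\eqref{tauj}. Finally, treating the discs of radius $\rho/n$ about the points $\mu_j$ separately, we get
\[
\int\min\{n,\omega\}\le\pi\rho^2+2\pi\rho\tau+2\pi\tau\log n.
\]
Again~\eqref{trace} follows from~\eqref{three} and~\eqref{rhosize}.
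\end{proof}

\begin{remark}
Let $m\ge2$, $\|E_Q\|_F\le1$, and $r=\rank E\le n-p$. Since $\tau\le\sqrt r\,\|E_Q\|_F\le n-p$, the estimate~\eqref{trace} implies
\begin{equation}\label{rank}
\DD^2\le Cn(n-p)^{1-\frac2m}\,r^{\frac1m}\|E_Q\|_F^{\frac2m}.
\end{equation}
Apart from the constant, which we have not optimized, this is~\eqref{Xu} multiplied by $(r/(n-p))^{1/m}$. The use of $\delta(E_Q)$ in~\cite{Xu} cannot produce this gain, because $\delta(E_Q)^2\ge(1-r/n)\|E_Q\|_F^2$.
\end{remark}

We turn to lower bounds. From now on $A$ is itself a Jordan matrix and $Q=I$.

\begin{theorem}\label{thm:lower}
Let $1\le\ell\le m$, $p\ge1$, and $t>0$. For each of the following statements, there are a Jordan matrix $A$ with $p$ blocks of order $m$ and a perturbation $E$ with $\|E\|_{\tr}=t$ for which it holds:
\begin{enumerate}
\item[(i)] $\rank E=1$ and $\DD^2\ge p\,t^{2/\ell}$;
\item[(ii)] $\rank E\le r_\ell$ and $\DD^2\ge c_m\,p^{2-2/\ell}t^{2/\ell}$, provided that $\ell\ge3$.
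\end{enumerate}
\end{theorem}

\begin{proof}
In Lemma~\ref{lem:real}, multiply the eigenvalues of $A$ by $\varepsilon>0$ and the matrices $K_i$ by $\varepsilon^\ell$. Then $\DD$ is multiplied by $\varepsilon$ and $E$ by $\varepsilon^\ell$. So it suffices to bound the ratio $\DD^2/\|E\|_{\tr}^{2/\ell}$ from below for one pair given by that lemma.

(i) We adapt the standard example for~\eqref{Sun}, a cyclic shift with one entry removed. With $\xi=e^{2\pi\ii/p}$, take
\[
F(z)=1-\frac1p\sum_{h=1}^p\frac{(-\xi^h)^\ell}{(z-\xi^h)^\ell}=1-\frac1p\sum_{h=1}^p(1-z\xi^{-h})^{-\ell}=O(z^p)\qquad(z\to0).
\]
Lemma~\ref{lem:real} gives an $E$ with $\|E\|_{\tr}\le1$ for which $0$ is an eigenvalue of $A+E$ of multiplicity at least $p$. All eigenvalues of $A$ have modulus one, so $\DD^2\ge p$.

(ii) By (i), we may assume that $p$ is large in terms of $m$. Put $r=r_\ell$ and write the function of Lemma~\ref{lem:ell} as
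\[
F_\infty(z)=I_r-\sum_\mu\frac{K_\mu}{(z-\mu)^\ell},
\]
where $\mu$ runs through finitely many translates of a lattice and $\|K_\mu\|_{\tr}\le C_m$. After a translation, no $\mu$ is zero. For $R\ge1$ there are at most $C_mR^2$ terms with $|\mu|\le2R$. Since $\ell\ge3$, summation over dyadic annuli gives
\begin{equation}\label{tail}
\sum_{|\mu|>2R}\|K_\mu\|_{\tr}\Big(\frac R{|\mu|}\Big)^\ell\le C_mR^2.
\end{equation}

We replace the poles with $|\mu|>2R$ by finitely many poles on the circle $|z|=R$. Let $k=\lfloor p/(2r)\rfloor$ and $\xi=e^{2\pi\ii/k}$, and set
\[
L_h=\frac1k\sum_{|\mu|>2R}K_\mu\sum_{i=0}^{k-1}\Big(\frac{R\xi^h}\mu\Big)^{\ell+i}\qquad(1\le h\le k).
\]
By~\eqref{tail}, $\sum_h\|L_h\|_{\tr}\le C_mR^2$. The orthogonality of the powers of $\xi$ shows that
\begin{equation}\label{moments}
\sum_{h=1}^kL_h(R\xi^h)^{-\ell-j}=\sum_{|\mu|>2R}K_\mu\,\mu^{-\ell-j}\qquad(0\le j<k).
\end{equation}
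Define
\[
F(z)=I_r-\sum_{|\mu|\le2R}\frac{K_\mu}{(z-\mu)^\ell}-\sum_{h=1}^k\frac{L_h}{(z-R\xi^h)^\ell}.
\]
The $j$th Taylor coefficient of $(z-a)^{-\ell}$ at $0$ is $(-1)^\ell\binom{\ell+j-1}{j}a^{-\ell-j}$. Hence~\eqref{moments} gives $F=F_\infty+O(z^k)$ as $z\to0$. Since $\det F_\infty\equiv0$, we conclude that $\det F=O(z^k)$.

Now choose $R^2=\alpha p$, where $\alpha>0$ is small and depends only on $m$. As $p$ is large, $R\ge1$ and $k\ge p/(4r)$. For small $\alpha$, the function $F$ has at most $C_mR^2+k\le p/r$ pole terms. Apply Lemma~\ref{lem:real}, giving the unassigned blocks the eigenvalue $R$. Then $\|E\|_{\tr}\le C_mp$, and $0$ is an eigenvalue of $A+E$ of multiplicity at least $k$.

On the other hand, $A$ has at most $C_mR^2$ eigenvalues in $|z|<R$, and this number is at most $k/2$ for small $\alpha$. Every matching therefore pairs at least $k/2$ of the zero eigenvalues with eigenvalues of modulus at least $R$. Thus $\DD^2\ge kR^2/2\ge c_mp^2$, and $\DD^2/\|E\|_{\tr}^{2/\ell}\ge c_mp^{2-2/\ell}$.
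\end{proof}

Let $\mathcal S_r(m,p,t)$ be the supremum of $\DD^2$ over all Jordan matrices $A$ with $p$ blocks of order $m$ and all $E$ with $\rank E\le r$ and $\|E\|_{\tr}\le t$.

\begin{corollary}\label{cor}
For $p,r\ge1$ and $0<t\le1$, up to positive factors depending only on $m$,
\[
\mathcal S_r(m,p,t)\asymp
\begin{cases}
p\,t^{\frac2m},&\text{if $r=1$ or $m\le2$},\\[2pt]
p^{2-\frac2m}\,t^{\frac2m},&\text{if $m\ge3$ and $r\ge r_m$}.
\end{cases}
\]
\end{corollary}

\begin{proof}
We have $n=mp$. The upper bounds come from~\eqref{Sun} if $m=1$, from Theorem~\ref{thm:one} if $r=1$, and from Theorem~\ref{thm:trace} otherwise. The lower bounds are Theorem~\ref{thm:lower} with $\ell=m$.
\end{proof}

\begin{example}
For $m\le4$, Corollary~\ref{cor} covers every rank. When the rank is fixed, the trace and Frobenius norms are comparable, so the result can be set against the earlier bounds. This is done in Table~\ref{tab}.

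\begin{table}[!htbp]
\centering
\begin{tabular}{@{}lccc@{}}
\toprule
&$m=2$&$m=3$&$m=4$\\
\midrule
Bound~\eqref{Song}&$p^2$&$p^2$&$p^2$\\
Bound~\eqref{Xu}&$p^{3/2}$&$p^{5/3}$&$p^{7/4}$\\
Worst case, fixed rank bound $r\ge2$&$p$&$p^{4/3}$&$p^{3/2}$\\
Worst case, rank one&$p$&$p$&$p$\\
\bottomrule
\end{tabular}
\medskip
\caption{Growth in $p$ of $\DD^2/t^{2/m}$ for $p$ blocks of order $m$ and $\|E\|_{\tr}\le t\le1$.}
\label{tab}
\end{table}

By~\eqref{Dj}, every eigenvalue of $A+E$ lies within $4t^{1/m}$ of some eigenvalue of $A$. For rank one, the root mean square displacement $\DD/\sqrt n$ is at most a constant multiple of this radius. For rank two and $m=3$, it can exceed the radius by a factor of order $n^{1/6}$.
\end{example}

\begin{remark}
For $m\ge5$ and $2\le r<m$, Theorem~\ref{thm:lower} with $\ell=\max\{4,r\}$ gives $\mathcal S_r(m,p,1)\ge c_mp^{2-2/\ell}\ge c_mp^{3/2}$. Together with Corollary~\ref{cor}, this shows that Theorem~\ref{thm:one} fails in rank two for every $m\ge3$. The exact order of $\mathcal S_r(m,p,t)$ for $m\ge5$ and $2\le r<m$ remains open. If Lemma~\ref{lem:ell} holds for $\ell=m$ with matrices of a smaller size $r$, then the proof above extends the second case of Corollary~\ref{cor} to that $r$. We have also not shown that the factor $r^{1/m}$ in the Frobenius norm estimate~\eqref{rank} is optimal when $r$ grows with $n$.
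\end{remark}

\end{document}
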